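# The Limits of Over-the-Air Aggregation for Federated Learning with Local Delayed Channel Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a server can learn about the sum of $N$ device updates when each device transmits knowing only its own past channel states and a rate-limited broadcast. For independent uniform updates and Gauss–Markov Rayleigh fading with correlation $\kappa$, independent across devices and subchannels, we prove a non-asymptotic converse for all protocols. With power $P$ and $F$ broadcast nats per channel use, each channel use yields at most $x+\ln(1+x)+2$ nats about the sum, where $x=\ln\frac1{1-\kappa^2}+\frac{2\ln(1+N\sqrt P)+F}{N}$. We obtain matching bounds in two regimes. As $N\to\infty$ with $\ln N=o(\ln P)$ and $\ln P+F=o(N)$, the best aggregation rate is $\ln\frac1{1-\kappa^2}$ up to a universal additive constant. For fixed $N$ and $\kappa$ as $P\to\infty$, the uplink and downlink together need $N$ symbols per sum, exactly as in time division. Finally, for real Gaussian block fading of length $\tau$ without a downlink, time division has optimal degrees of freedom for every $N$ if and only if the discretized Kakeya conjecture holds in $\mathbb R^{\tau+1}$.

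## I. Introduction

Over-the-air (OTA) federated learning (FL) lets all devices transmit at once, so that the channel adds their updates [2], [3]. One channel use then carries about $\ln P$ nats of the sum, which is $N$ times the rate of time division. This gain relies on each device inverting its current channel.

Wang, Liu, Liang, and Dong [1] pointed out that a device's channel state information (CSI) is often out of date. In their system, each device learns its own channel one round late and hears the server's model broadcast. Their algorithm, COMUDO, computes the local model from this delayed CSI. Its transmit signal, however, still inverts the current channel. Its regret bounds then rely on making the aggregation noise small by scaling up that signal.

This leaves a basic question open: *how much of the OTA gain survives when the delay also applies to the transmitter?* Stale CSI is very useful in broadcast channels [4], so the answer is not evident. A converse faces three difficulties:

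1) A device that learns its channel afterwards knows exactly what it contributed, and can correct it later with any nonlinear code.
2) Every device hears each broadcast symbol, but a tight bound must count that symbol only once.
3) To show that the rate saturates, the bound's additive term must not grow with the power.

Our contributions are as follows.

- **A converse for every protocol.** For independent uniform updates and independent Gauss–Markov Rayleigh subchannels, Theorem 1 bounds the server's information about the sum at every power and block length. It holds even if the server knows all channels.

- **The many-device capacity within a constant.** Let $N\to\infty$ with $\ln N=o(\ln P)$ and $\ln P+F=o(N)$. The best rate is then $\ln\frac1{1-\kappa^2}+O(1)$, the mutual information between consecutive channel states (Corollary 1). For memoryless fading it is at most one nat. A simple algorithm attains the lower bound with no power violation.

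- **An exact uplink–downlink trade-off.** For fixed $N$ and $\kappa$ at high power, every uplink symbol saved over time division costs one downlink symbol. This is tight for uplink costs from $N$ down to $\sum_{k\le N}1/k$ (Corollary 2).

- **A limit on learning.** The converse bounds the convergence speed of every algorithm for federated least squares (Corollary 3).

- **An equivalence with the Kakeya conjecture.** For real Gaussian block fading without a downlink, the high-power converse for all $N$ is equivalent to the discretized Kakeya conjecture (Theorem 2). It therefore holds for blocks of length one and two.

## II. Related Work

### A. Over-the-Air Aggregation

Computation over multiple-access channels originates with Nazer and Gastpar [2]. With current CSI, approximate capacities [5] and degrees of freedom [6] are known. Jha, Mayekar, and Tyagi [7] bound optimization over additive-noise channels. Noncoherent schemes dispense with instantaneous CSI and average out the resulting error [8], [9]. Quantized phase feedback is studied in [10]. None of these works bounds general protocols under the information pattern of [1]. The best general converse we know for that pattern is the cut-set bound of about $\ln P$, which does not distinguish delayed from current CSI.

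### B. Communication and Control with Delayed Information

Maddah-Ali and Tse [4] introduced retrospective alignment. Section IV-B adapts their level-by-level structure. Xu, Andrews, and Jafar [11] account for the feedback cost of particular broadcast schemes. For distributed transmitters, the sharp X-channel converse of [12] is restricted to linear codes.

Our comparison of two inputs that explain the same output is in the spirit of aligned image sets [13]. That method loses a term of order $\ln\ln P$, which we must avoid. The predictability of fading also governs noncoherent capacity [14], although there the receiver lacks CSI. The algorithm in Section IV-A combines error feedback [15] with the logarithmic contraction behind the control capacity of Ranade and Sahai [16].

### C. Maximal Functions and Kakeya Sets

We use Stein's maximal inequality for the heat semigroup [17] and the change-of-aperture argument of Fefferman and Stein [18]. Entropy forms of Kakeya problems appear in [19], [20]. The projective substitution in Section VI is the usual link between the Kakeya and Nikodym problems [21]. Córdoba [22] proved the estimate we need in the plane, and Wang and Zahl [23] proved it in three dimensions. A recent preprint [24] treats Hausdorff dimension in four dimensions; we do not use it.

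## III. Over-the-Air Aggregation with Local Delayed Information

### A. System Model

There are $N\ge2$ devices, $T$ rounds, and $d$ subchannels, giving $L=dT$ channel uses. In round $t$ the server receives

$$\mathbf y_t=\sum_{n=1}^N\mathbf h_t^n\circ\mathbf s_t^n+\mathbf z_t,\qquad \mathbf h_t^n=\kappa\mathbf h_{t-1}^n+\varsigma\mathbf r_t^n. \tag{1}$$

Here $\circ$ is the entry-wise product, $\kappa\in[0,1)$, and $\varsigma=\sqrt{1-\kappa^2}$. All $\mathbf h_0^n,\mathbf r_t^n,\mathbf z_t$ are independent $\mathcal{CN}(\mathbf 0,\mathbf I_d)$. This is the fading model simulated in [1], with equal path losses. We write

$$I_\kappa=\ln\frac1{1-\kappa^2}.$$

Device $n$ holds an update $a^n$ in a group $\mathbb G$, which is either finite abelian or a torus $(\mathbb R/\mathbb Z)^m$. The updates are independent and uniform. The server wants $S=\sum_n a^n$. A protocol that computes ordinary sums of integer updates also computes their modular sum, so our converse applies to it.

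A *protocol* obeys the following rules.

- After round $t$, device $n$ learns $\mathbf h_t^n$. The server learns $\mathbf y_t$ and every $\mathbf h_t^n$.
- The server then broadcasts a message $w_t$ from a finite set $\mathcal W_t$, where $\sum_t\ln|\mathcal W_t|\le LF$.
- The signal $\mathbf s_t^n$ is any measurable function of $a^n$, $\mathbf h_{<t}^n$, and $w_{<t}$, subject to $\sum_t\mathbb E\|\mathbf s_t^n\|^2\le LP$, where $P\ge1$.

The broadcast may carry the model, channel states, or anything else the server knows. All parties may also use a shared variable $\Omega$ that contains their random coins and the initial states $\mathbf h_0^n$. Every information measure below is conditioned on $\Omega$.

### B. Problem Formulation

Let $V$ denote all outputs and channel states seen by the server. Our object of study is

$$\sigma=I(S;V).$$

For finite $\mathbb G$, the *rate* is $R=\ln|\mathbb G|/L$. A sequence of protocols is *reliable* if the probability of an incorrect sum tends to zero. The designer may choose $d$, $T$, and $\mathbb G$ along the sequence. For a reliable sequence, Fano's inequality gives

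$$(1-o(1))R\le\sigma/L+o(1). \tag{2}$$

For fixed $N$ and $\kappa$, the *degrees of freedom* $\mathrm{DoF}(\beta)$ are the supremum of $\limsup R/\ln P$ over reliable sequences with $P\to\infty$ and $F=\beta\ln P$.

## IV. Two Aggregation Protocols

The protocols in this section show that the converse in Section V is tight. Both meet the hard constraint $|s_t^n[i]|^2\le P$, because a device sends zero in place of any entry that would violate it.

### A. Delayed Inversion with a Residual Queue

Take $\mathbb G=\mathbb Z_q^{2d}$. Represent $a^n$ as a vector $\mathbf e_0^n\in\mathbb C^d$ with real and imaginary parts in $\{0,\dots,q-1\}$. The queue $\mathbf e_t^n$ stores the part of the update that has not yet reached the server. In round $t$, coordinate $i$ uses subchannel $j=i+t \bmod d$. Let $\lambda>0$ be a scaling factor.

**Algorithm 1: Local device $n$.** For each round $t$ and coordinate $i$:

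1. Send $s_t^n[j]=\lambda e_{t-1}^n[i]/(\kappa h_{t-1}^n[j])$, or zero if this exceeds the power limit.
2. After learning $h_t^n[j]$, set $e_t^n[i]=e_{t-1}^n[i]-h_t^n[j]s_t^n[j]/\lambda$.

**Algorithm 2: Central server.** For each coordinate $i$:

1. Add up $y_t[i+t \bmod d]/\lambda$ over all rounds.
2. Round the real and imaginary parts to integers and reduce them modulo $q$.

Neither a downlink nor CSI at the server is needed.

**Lemma 1.** *Fix $\kappa^2>1/2$, put $I_0=\ln\frac{\kappa^2}{1-\kappa^2}$, and fix $0<\epsilon<I_0/3$. If $P\to\infty$ and $\ln N=o(\ln P)$, then Algorithms 1 and 2, with suitable parameters, are reliable with rate tending to $I_0-3\epsilon$.*

*Proof:* Set $d=T=\lfloor\ln(P/2)/I_0\rfloor$, $q=\lfloor e^{(I_0-3\epsilon)T/2}\rfloor$, and $\lambda^2=e^{\epsilon T}$. When no entry is suppressed, (1) gives

$$|e_t^n[i]|^2=|e_{t-1}^n[i]|^2e^{X_t-I_0},\qquad X_t=\ln\big|r_t^n[j]/h_{t-1}^n[j]\big|^2 .$$

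Each coordinate visits distinct subchannels. Hence its variables $X_t$ are independent, symmetric, and have exponential tails.

By Chernoff's bound and a union bound, there is $c>0$ such that the following hold outside an event of probability $O(NT^2e^{-cT})=o(1)$. Every partial sum $X_1+\dots+X_t$ is at most $\epsilon T$, and every coefficient satisfies $|\kappa h|^{-2}\le e^{\epsilon T}$. Induction on $t$ then gives

$$|e_t^n[i]|^2\le2q^2e^{\epsilon T-tI_0},\qquad |s_t^n[j]|^2\le2q^2e^{3\epsilon T}\le P,$$

so no entry is suppressed.

Before rounding, the server holds $\sum_n(e_0^n[i]-e_T^n[i])$ plus noise of variance $Te^{-\epsilon T}$. The remaining queues contribute at most $\sqrt2Ne^{-\epsilon T}=o(1)$. All $T$ coordinates are therefore rounded correctly with probability tending to one. The rate is $2\ln q/T\to I_0-3\epsilon$. ∎

### B. Trading Downlink for Uplink

Let $\mathcal H_N=\sum_{k=1}^N1/k$.

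**Lemma 2.** *For fixed $N$ and $\kappa$, and $0\le\beta\le N/\mathcal H_N-1$, we have $\mathrm{DoF}(\beta)\ge(1+\beta)/N$.*

*Proof:* Take $d=1$. A *task* with support $A$ is a sum $\sum_{n\in A}b^n$ that the server wants, where device $n$ knows $b^n\in\mathbb C$.

Consider $k$ tasks with a common support $A$ of size $k$. Label them by $m\in A$ and write their terms as $b_m^n$. In one channel use, each device $n\in A$ sends $\lambda b_n^n$. For every $m\in A$,

$$\sum_{n\in A}b_m^n=\frac{y-z}{\lambda h^m}+\sum_{n\in A\setminus\{m\}}\Big(b_m^n-\frac{h^n}{h^m}b_n^n\Big). \tag{3}$$

The server broadcasts the $k-1$ ratios of the coefficients to a fixed one. The devices can then form the last sum in (3). Thus one uplink symbol and $k-1$ downlink symbols reduce $k$ tasks to support size $k-1$.

Start from $N!$ tasks with full support. At level $k$, every $k$-set supports $k!(N-k)!$ tasks, a multiple of $k$, so the step can be repeated until all supports are empty. Per original task, the costs are $\mathcal H_N$ uplink symbols and $N-\mathcal H_N$ downlink symbols.

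To control the precision, fix $\epsilon>0$ and put $\lambda=P^{1/2-\epsilon}$ and $q=\lfloor P^{1/2-2\epsilon}\rfloor$. Let the original terms have real and imaginary parts in $\{0,1/q,\dots,(q-1)/q\}$. Quantize the ratios with step $1/\lambda$.

The number of channel uses is fixed. With probability tending to one, every $|h|$ lies in $[1/\ln P,\ln P]$ and every $|z|$ is at most $\ln P$. On this event, each ratio takes at most $\ln P$ nats, and all terms have size $(\ln P)^{O_N(1)}$. The power limit holds, and the total error is $(\ln P)^{O_N(1)}/\lambda=o(1/q)$. Each task thus delivers an exact sum carrying $(1-4\epsilon-o(1))\ln P$ nats.

Time division costs $N$ uplink symbols and no downlink. Mixing the two protocols approaches every cost pair $(U,N-U)$ with $\mathcal H_N\le U\le N$. Take $U=N/(1+\beta)$ and let $\epsilon\to0$. ∎

## V. Performance Bounds for All Protocols

The converse compares two values of one device's update that both explain the server's view. The other devices must absorb the difference between the two resulting signals. We show that a device cannot reliably steer this difference to where they can absorb it. Hence either the uplink reveals much of that device's update, or the downlink reveals much about that device.

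### A. Bounding the Effect of Adaptive Transmission

Let $g_1,\dots,g_L$ be independent $\mathcal{CN}(0,1)$. A sequence is *predictable* if its $l$-th term is a function of $g_1,\dots,g_{l-1}$. Norms on $\mathbb G\times\mathbb C^L$ refer to the uniform probability measure times Lebesgue measure. Write $p'=p/(p-1)$.

**Lemma 3.** *For every measurable $f\ge0$ on $\mathbb G\times\mathbb C^L$, there are functions $f^*$ and $f^{**}$ such that the following hold for all $(s,y)$ and all predictable $(v_l)$ and $(\mu_l)$.*

*(a) If $\gamma_l=g_lv_l$, then $\mathbb Ef(s,y+\gamma)\le f^*(s,y)$. Moreover, $\|f^*\|_p\le(p')^L\|f\|_p$ for every $p>1$.*

*(b) If $\gamma_l=(\mu_l+\varsigma g_l)v_l$, then*
$$\mathbb E\Big[f(s,y+\gamma)\prod_l(1+|\mu_l|^2)^{-1}\Big]\le f^{**}(s,y).$$
*Moreover, $\|f^{**}\|_2\le(175/\varsigma)^L\|f\|_2$.*

*Proof:* (a) For $\phi\ge0$ on $\mathbb C$, let $\mathsf M\phi(u)=\sup_{r\ge0}\mathbb E\phi(u+rg)$, where $g\sim\mathcal{CN}(0,1)$. Stein's inequality [17] states that

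$$\|\mathsf M\phi\|_p\le p'\|\phi\|_p. \tag{4}$$

To recall the constant, let $B_t$ be planar Brownian motion started from Lebesgue measure, with semigroup $\mathsf P_t$. Then $\mathsf P_t\phi(B_t)$ is a reverse martingale, and $\mathsf P_{2t}\phi(B_0)=\mathbb E[\mathsf P_t\phi(B_t)\mid B_0]$. Jensen's and Doob's inequalities give (4).

Let $\mathsf M_l$ act on the $l$-th complex coordinate. Averaging successively over $g_L,\dots,g_1$ proves the first claim with $f^*=\mathsf M_1\cdots\mathsf M_Lf$. The norm bound follows from (4) and Fubini's theorem.

(b) For $\alpha\ge1$, define

$$\mathsf N_\alpha\phi(u)=\max\Big\{\phi(u),\ \sup_{x,r:\,|x-u|<\alpha r}\mathbb E\phi(x+rg)\Big\}.$$

If $|x'-x|\le r$, comparing Gaussian densities gives $\mathbb E\phi(x+rg)\le2e\,\mathbb E\phi(x'+\sqrt2rg)$. So $\mathbb E\phi(x+rg)>b$ implies that the disc $B(x,r)$ lies in $\{\mathsf M\phi>b/(2e)\}$.

The set $\{\mathsf N_\alpha\phi>b\}$ is the union of $\{\phi>b\}$ and the corresponding discs $B(x,\alpha r)$. By the Vitali covering lemma,

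$$|\{\mathsf N_\alpha\phi>b\}|\le(1+9\alpha^2)\,|\{\mathsf M\phi>b/(2e)\}|.$$

With (4), this gives $\|\mathsf N_\alpha\phi\|_2\le4e\sqrt{10}\,\alpha\|\phi\|_2\le35\alpha\|\phi\|_2$.

Separating the cases $|\mu|<1$ and $2^{j-1}\le|\mu|<2^j$, we have, for all $\mu$ and $v$,

$$\frac{\mathbb E\phi(u+\mu v+\varsigma gv)}{1+|\mu|^2}\le\Big(\mathsf N_{1/\varsigma}+\sum_{j\ge1}4^{1-j}\mathsf N_{2^j/\varsigma}\Big)\phi(u).$$

The operator on the right has $L^2$ norm at most $35(1+4)/\varsigma$. Apply it to each coordinate as in (a). ∎

### B. Bounding the Information About the Sum

Let $\mathbf h^n=(\mathbf h_t^n)_{t=1}^T$, $Z^n=(a^n,\mathbf h^n)$, and $W=(w_t)_t$. Let $\mathbf h$ and $\mathbf z$ collect all channel states and all noise. Device $n$ contributes

$$\mathbf c^n=(\mathbf h_t^n\circ\mathbf s_t^n)_t\in\mathbb C^L,$$

which is a function $\mathbf c^n(a^n,\mathbf h^n,W)$. Define the partial sums

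$$S_n=\sum_{j\le n}a^j,\qquad Y_n=\mathbf z+\sum_{j\le n}\mathbf c^j.$$

For $2\le n\le N$, charge device $n$ the uplink and downlink costs

$$\ell_n=I(a^n;V,S,a^{>n}),\qquad \iota_n=I(Z^n;W,Z^{<n},\mathbf z).$$

**Lemma 4.** *Every protocol satisfies*

$$\sigma+\sum_{n=2}^N\ell_n\le2L\ln(1+N\sqrt P),\qquad\sum_{n=2}^N\iota_n\le LF, \tag{5}$$

$$\sigma\le I(S_{n-1};Y_{n-1},\mathbf h^{<n},W),\qquad 2\le n\le N. \tag{6}$$

*Proof:* The variables $S,a^N,\dots,a^2$ are independent and determine all updates. By the chain rule, $\sigma+\sum_n\ell_n=I(a^1,\dots,a^N;Y_N\mid\mathbf h)$.

For channel use $l$, put $A_l=\sum_n|h_l^n|^2$ and $B_l=\mathbb E[\sum_n|s_l^n|^2\mid\mathbf h]$. The Gaussian maximum-entropy bound shows that this mutual information is at most

$$\sum_l\mathbb E\ln(1+A_lB_l)\le2\sum_l\mathbb E\ln\big(1+\sqrt{A_lB_l}\big)\le2L\ln(1+N\sqrt P).$$

The last step uses Jensen's inequality and Cauchy–Schwarz.

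The variables $Z^1,\dots,Z^N,\mathbf z$ are independent, so $\iota_n=I(Z^n;W\mid Z^{<n},\mathbf z)$. These terms sum to at most $H(W)\le LF$. This proves (5).

For (6), let $O=(Y_{n-1},\mathbf h^{<n},W)$. Given all $Z^j$, the pair $(Y_{n-1},W)$ has density

$$\pi^{-L}\exp\Big(-\Big\|Y_{n-1}-\sum_{j<n}\mathbf c^j(Z^j,W)\Big\|^2\Big)\cdot\chi. \tag{7}$$

Here $\chi$ is the indicator that the server responds with $W$ to the channel states and the output $Y_{n-1}+\sum_{j\ge n}\mathbf c^j(Z^j,W)$. The first factor depends only on $(a^{<n},O)$, and $\chi$ depends only on $(O,Z^{\ge n})$. Hence $a^{<n}$ and $Z^{\ge n}$ are independent given $O$.

The pair $(O,Z^{\ge n})$ determines $V$ and $S-S_{n-1}$. Since $S$ and $S_{n-1}$ are both uniform,

$$\sigma\le I(S;O,Z^{\ge n})=I(S_{n-1};O,Z^{\ge n})=I(S_{n-1};O).\qquad∎$$

The next lemma is the central step. It shows that each device must pay separately for the information about the sum.

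**Lemma 5.** *For $2\le n\le N$ and every $p>1$,*

$$\sigma\le p\,(\ell_n+\iota_n+LI_\kappa+L\ln p'), \tag{8}$$

$$\sigma\le2(\ell_n+\iota_n)+L(I_\kappa+12). \tag{9}$$

*Proof:* Put $\xi=(S_{n-1},Y_{n-1})$ and $\mathcal C=(\mathbf h^{<n},W)$. By (7), $\xi$ has a conditional density $\rho(s,y)$ given $\mathcal C$. Let $\bar\rho(y)=\int\rho(s,y)\,ds$. We suppress the dependence of both densities on $\mathcal C$. Inequality (6) reads

$$\sigma\le\mathbb E\ln\frac{\rho(\xi)}{\bar\rho(Y_{n-1})}. \tag{10}$$

The variable $\ln\bar\rho(Y_{n-1})$ is integrable. Indeed, (7) gives $\bar\rho\le\pi^{-L}/\Pr(W\mid\mathbf h^{<n})$, and $\mathbb E\|Y_{n-1}\|<\infty$.

*Step 1: Resample one update.* Let $G=(V,S,a^{>n})$. It determines $\mathbf h$, $W$, $S_n$, and $Y_n$, and

$$\xi=\big(S_n-a^n,\ Y_n-\mathbf c^n(a^n,\mathbf h^n,W)\big).$$

Using fresh randomness, draw $a'$ from the law of $a^n$ given $G$. Define $\xi'$ by the same formula with $a'$ in place of $a^n$. Then $(\xi',\mathcal C)$ has the same law as $(\xi,\mathcal C)$, and

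$$\xi'=\xi+(a^n-a',\gamma),\qquad\gamma=\mathbf c^n(a^n,\mathbf h^n,W)-\mathbf c^n(a',\mathbf h^n,W). \tag{11}$$

Set $\Lambda=\rho(\xi')/\bar\rho(Y_{n-1})$. Through (11), this is a function of $(\xi,\mathcal C,a^n,\mathbf h^n,a')$. Let $\mathbb P$ be the law of that tuple. By (10) and the equality of laws,

$$\mathbb E_{\mathbb P}\ln\Lambda\ge\sigma. \tag{12}$$

*Step 2: Decouple the device.* Define a law $\mathbb Q$ under which $(\xi,\mathcal C)$, $a^n$, $\mathbf h^n$, and $a'$ are independent. The pair $(\xi,\mathcal C)$ keeps its law, $a^n$ and $a'$ are uniform, and $\mathbf h^n\sim\mathcal{CN}(\mathbf 0,\mathbf I_L)$. The chain rule gives

$$D(\mathbb P\|\mathbb Q)=I(a';\xi,\mathcal C,Z^n)+I(Z^n;\xi,\mathcal C)+LI_\kappa\le\ell_n+\iota_n+LI_\kappa. \tag{13}$$

The first term is at most $I(a';G)=\ell_n$ by data processing. The second is at most $\iota_n$ because $(\xi,\mathcal C)$ is a function of $(W,Z^{<n},\mathbf z)$. The third uses

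$$\mathbb E\,D\big(\mathcal{CN}(\kappa h,\varsigma^2)\,\|\,\mathcal{CN}(0,1)\big)=I_\kappa\qquad\text{for }h\sim\mathcal{CN}(0,1).$$

*Step 3: Apply the maximal inequality.* Under $\mathbb Q$, condition on $(\xi,\mathcal C,a^n,a')$. This fixes $W$. List the channel uses in time order. Because the CSI is delayed, $\gamma_l=g_lv_l$, where $g_l$ is the $l$-th coefficient of device $n$ and $v_l$ is predictable.

Apply Lemma 3(a) with $f=\rho^{1/p}$. Under $\mathbb Q$, the element $S_{n-1}+a^n-a'$ is uniform and independent of $(Y_{n-1},\mathcal C)$. Hölder's inequality therefore gives

$$\mathbb E_{\mathbb Q}[\Lambda^{1/p}\mid\mathcal C]\le\iint\bar\rho(y)^{1-1/p}f^*(s,y)\,ds\,dy\le\|f^*\|_p\le(p')^L. \tag{14}$$

The Donsker–Varadhan inequality states that $\mathbb E_{\mathbb P}\ln\Phi\le D(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}\Phi$ for $\Phi\ge0$. Taking $\Phi=\Lambda^{1/p}$ and using (12)–(14) proves (8).

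*Step 4: The second bound.* Now let $\mathbf h^n$ keep its true Gauss–Markov law under $\mathbb Q$. This removes $LI_\kappa$ from (13). We have $\gamma_l=(\mu_l+\varsigma g_l)v_l$, where $\mu_l$ is $\kappa$ times the previous coefficient on the same subchannel. Take

$$\Phi=\Lambda^{1/2}\prod_l(1+|\mu_l|^2)^{-1}.$$

Lemma 3(b) and the argument for (14) give $\mathbb E_{\mathbb Q}\Phi\le(175/\varsigma)^L$. Since $\mathbb E|\mu_l|^2\le1$, Jensen's inequality gives $\mathbb E_{\mathbb P}\ln\Phi\ge\sigma/2-L\ln2$. Thus

$$\sigma\le2(\ell_n+\iota_n)+2L\ln(350/\varsigma).$$

This implies (9), because $2\ln350<12$. ∎

Define

$$R_0=\frac{2\ln(1+N\sqrt P)+F}{N},\qquad\Psi(x)=\inf_{p>1}p\Big(x+\ln\frac p{p-1}\Big).$$

The choice $p=1+1/x$ shows that $\Psi(x)\le x+\ln(1+x)+2$. Letting $p\to\infty$ gives $\Psi(0)=1$.

**Theorem 1.** *In the model of Section III, for all $N\ge2$, $d$, $T$, $P$, $F$, and $\kappa\in[0,1)$, every protocol satisfies*

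$$\frac{I(S;V)}L\le\bar R:=\min\big\{\Psi(R_0+I_\kappa),\ \ 2R_0+I_\kappa+12\big\}.$$

*Proof:* Sum (8) over $n=2,\dots,N$ and use (5). This gives

$$(N-1+p)\,\sigma\le pLNR_0+(N-1)pL(I_\kappa+\ln p').$$

Since $N-1+p\ge N$, we obtain $\sigma/L\le p(R_0+I_\kappa+\ln p')$. Minimize over $p$. Summing (9) in the same way gives the second bound. ∎

**Remark 1.** The first bound uses the Gauss–Markov law only in (13). It therefore holds for any fading that is independent across devices and has $\mathbb E|h|^2\le1$. One replaces $I_\kappa$ by $\max_nL^{-1}D(\mathrm{law}(\mathbf h^n)\,\|\,\mathcal{CN}(\mathbf 0,\mathbf I_L))$.

### C. Reaching Matching Bounds

**Corollary 1** (Many devices). *Fix $\kappa\in[0,1)$. Let $N\to\infty$ with $\ln N=o(\ln P)$ and $\ln P+F=o(N)$. The supremum $C$ of the limiting rates of reliable sequences satisfies*

$$I_\kappa-\ln2\le C\le\min\{\Psi(I_\kappa),\ I_\kappa+12\}.$$

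*In particular, $C\le1$ when $\kappa=0$.*

*Proof:* Here $R_0\to0$, and $\Psi$ is upper semicontinuous. Theorem 1 and (2) give the upper bound. If $\kappa^2>1/2$, Lemma 1 gives $C\ge I_0\ge I_\kappa-\ln2$. Otherwise $I_\kappa-\ln2\le0$. ∎

For the value $\kappa=0.997$ used in [1], the bounds $I_0\le C\le\Psi(I_\kappa)$ place $C$ between $5.11$ and $8.23$ nats. With current CSI, the rate in the same regime grows like $\ln P$.

**Corollary 2** (Uplink and downlink). *For fixed $N$ and $\kappa\in[0,1)$, and every $\beta\ge0$,*

$$\mathrm{DoF}(\beta)\le\frac{1+\beta}N,$$

*with equality for $\beta\le N/\mathcal H_N-1$.*

*Proof:* Theorem 1 gives $\bar R\le\frac{1+\beta}N\ln P+O(\ln\ln P)$. Apply (2) and Lemma 2. ∎

Call $\ln P$ nats one symbol. A protocol that spends $U$ uplink uses and $D$ downlink symbols per symbol of the sum must have $U+D\ge N$ in this limit. If both links share the spectrum at one symbol per use, time division minimizes the total bandwidth.

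**Corollary 3** (Learning accuracy). *Let device $n$ have the loss $\frac12\|\mathbf x-\mathbf a^n\|^2$, with the $\mathbf a^n$ independent and uniform on $[0,1)^m$. The global minimizer is $\bar{\mathbf a}=\frac1N\sum_n\mathbf a^n$. After $T$ rounds of any protocol over (1), the server's model $\hat{\mathbf x}$ satisfies*

$$\mathbb E\|\hat{\mathbf x}-\bar{\mathbf a}\|^2\ge\frac m{2\pi eN^2}\exp\Big(-\frac{2dT\bar R}m\Big).$$

*Proof:* Apply Theorem 1 on the torus, where $S=N\bar{\mathbf a}\bmod1$. Reduction modulo one does not increase differential entropy $\mathrm h$. Hence

$$-L\bar R\le\mathrm h(S\mid V)\le\mathrm h(N\bar{\mathbf a}\mid V)\le\frac m2\ln\frac{2\pi eN^2\,\mathbb E\|\hat{\mathbf x}-\bar{\mathbf a}\|^2}m.\qquad∎$$

**Remark 2.** The $\mathbf a^n$ may also be read as model differences. Take $m=d$ as in [1], and fix $N$, $\kappa$, $F$, and $T$. The root-mean-square aggregation error is then at least $P^{-T/N-o(1)}$. In [1], inversion of the current channel gives an error of order $P^{-1/2}$ in one round. That step cannot be reproduced with local delayed CSI in fewer than $N/2$ rounds. This is a bound on accuracy. It does not exclude sublinear regret, which can tolerate coarse aggregates.

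## VI. Block Fading and the Kakeya Conjecture

If one coefficient governs several symbols, the divergence in Remark 1 is infinite. We show that the converse then becomes a problem in geometry.

### A. Model and Statement

Consider the real channel

$$\mathbf y_t=\sum_nh_t^n\mathbf s_t^n+\mathbf z_t\in\mathbb R^\tau.$$

All $h_t^n$ and all noise entries are independent $\mathcal N(0,1)$, and $\|\mathbf s_t^n\|_\infty^2\le P$. Devices have local delayed CSI, the server has full CSI, there is no downlink, and $\mathbb G$ is finite.

Let $\mathrm{DoF}_\tau(N)$ be the supremum of $\limsup\ln|\mathbb G|/(T\tau\ln\sqrt P)$ over reliable sequences with $P\to\infty$. Time division with uncoded amplitude modulation gives $\mathrm{DoF}_\tau(N)\ge1/N$.

We use the following statement, with floors taken entry-wise.

**Statement $\mathsf K(\tau+1)$.** *For all $\epsilon,\zeta\in(0,1)$ and all sufficiently large integers $q$, the following holds. Let $A\subseteq\mathbb Z^\tau\cap[-q,q]^\tau$ and $b:A\to\mathbb R^\tau$. For each $a\in A$, let $\Theta_a\subseteq[-1,1]$ have measure at least $\zeta$. Then*

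$$\int_{-1}^1|E_\theta|\,d\theta\ge q^{-\epsilon}|A|,\qquad E_\theta=\{\lfloor b(a)+\theta a\rfloor:a\in A,\ \theta\in\Theta_a\}. \tag{15}$$

Reducing $b$ modulo $q$ multiplies each $|E_\theta|$ by at most $3^\tau$. Indeed, the new points are congruent to old ones and lie in $[-q,2q)^\tau$. So one may assume $b(a)\in[0,q)^\tau$.

This is the discretized Kakeya conjecture in $\mathbb R^{\tau+1}$, written in coordinates. With $\delta\asymp1/q$, the segments $\theta\mapsto(\theta,(b(a)+\theta a)/q)$ are the axes of $\delta$-tubes with $\delta$-separated directions. The sets $\Theta_a$ mark a fixed fraction of each tube. The union of the marked parts has volume comparable to $q^{-\tau}\int|E_\theta|\,d\theta$. Up to constants, (15) says that this volume is at least $\delta^\epsilon$ times the sum of the tube volumes. The statement holds for $\tau=1$ by [22] and for $\tau=2$ by [23, Theorem 1.2].

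**Theorem 2.** *Fix $\tau\ge1$. In the model of this section, $\mathrm{DoF}_\tau(N)=1/N$ for every $N$ if and only if $\mathsf K(\tau+1)$ holds. In particular, $\mathrm{DoF}_1(N)=\mathrm{DoF}_2(N)=1/N$.*

### B. From the Kakeya Estimate to a Converse

**Lemma 6.** *Assume $\mathsf K(\tau+1)$. For each $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. Let $q\ge1$, and let $(u,v)$ take finitely many values in $(\mathbb Z^\tau\cap[-q,q]^\tau)\times\mathbb R^\tau$. If $h\sim\mathcal N(0,1)$ is independent of $(u,v)$, then*

$$H(u)\le H(u+\lfloor hv\rfloor\mid h)+\epsilon\ln q+C_\epsilon.$$

*Proof:* We may take $q$ to be a large integer, since $C_\epsilon$ covers bounded $q$.

First, sample a table $(v(a))_a$ independently of $u$, with $v(a)$ drawn from the law of $v$ given $u=a$. Conditioning on the table preserves the left side and cannot increase the right side. So we may assume $v=v(u)$.

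Second, order the values of $u$ by decreasing probability. The law of $u$ is a mixture, over an index $k$, of the uniform laws on the first $k$ values. The $i$-th value has conditional probability at most $1/i$, so

$$I(u;k)\le\ln\sum_{i\le(3q)^\tau}1/i=o(\ln q).$$

Conditioning on $k$, we may assume that $u$ is uniform on a set $A$.

Let $\mu(a,h)$ count the $a'\in A$ with $a'+\lfloor hv(a')\rfloor=a+\lfloor hv(a)\rfloor$. The difference of the two entropies is $\mathbb E\ln\mu(u,h)$. Suppose it is at least $\epsilon\ln q$. Since $\ln\mu\le2\tau\ln q$, the event $\mu\ge q^{\epsilon/2}$ has probability at least $\eta=\epsilon/(4\tau)$.

Put $h_0=\eta/2$. Call $(a,h)$ *crowded* if $\mu(a,h)\ge q^{\epsilon/2}$ and $|h|\ge h_0$. This has probability at least $\eta/2$. Hence there is $A'\subseteq A$ with $|A'|\ge\eta|A|/4$ such that each $a\in A'$ is crowded with probability at least $\eta/4$ over $h$.

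Substitute $\theta=h_0/h$, whose density is at most $1/h_0$. For $a\in A'$, the crowded values of $\theta$ form a set $\Theta_a\subseteq[-1,1]$ of measure at least $h_0\eta/4$. With $b(a)=h_0v(a)$,

$$b(a)+\theta a=\theta\,(a+hv(a)).$$

For each $h$, the crowded points $a+hv(a)$ occupy at most $q^{-\epsilon/2}|A|$ unit cells. Multiplication by $\theta$ maps a unit cell into at most $2^\tau$ cells. Therefore

$$\int_{-1}^1|E_\theta|\,d\theta\le2^{\tau+3}\eta^{-1}q^{-\epsilon/2}|A'|.$$

For large $q$, this contradicts (15) with exponent $\epsilon/4$. ∎

*Proof of the "if" part of Theorem 2:* Define

$$u_t^n=\sum_{j\le n}\lfloor h_t^j\mathbf s_t^j\rfloor,\qquad U^n=(u_t^n)_t,\qquad\sigma_n=I(S_n;U^n\mid\mathbf h).$$

Revealing $a^{>n}$ shows that $\sigma_N\le\sigma_n$. Each entry of the output differs from that of $U^N$ by the noise plus a term in $[0,N)$. Hence

$$\sigma\le\sigma_N+\tfrac{T\tau}2\ln(1+N^2). \tag{16}$$

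Fix $n$, and switch on device $n$ one round at a time:

$$X_t=(S_n,\ u_1^n,\dots,u_t^n,\ u_{t+1}^{n-1},\dots,u_T^{n-1}),\qquad0\le t\le T.$$

Given $\mathbf h$, the sum $S_n$ is uniform and independent of $U^{n-1}$. Thus

$$H(X_0\mid\mathbf h)=\ln|\mathbb G|+H(U^{n-1}\mid\mathbf h),$$

$$H(X_T\mid\mathbf h)=\ln|\mathbb G|+H(U^n\mid\mathbf h)-\sigma_n.$$

The tuples $X_{t-1}$ and $X_t$ differ only in that $u_t^{n-1}$ becomes $u_t^{n-1}+\lfloor h_t^n\mathbf s_t^n\rfloor$. Since the CSI is local and delayed, $h_t^n$ is independent of the collection formed by their common entries, $u_t^{n-1}$, $\mathbf s_t^n$, and all other coefficients.

Condition on the common entries and the other coefficients, and apply Lemma 6 with $q=N+\sqrt P\sum_{j<n}|h_t^j|$. After averaging,

$$H(X_{t-1}\mid\mathbf h)-H(X_t\mid\mathbf h)\le\Delta:=\epsilon\ln(N+N\sqrt P)+C_\epsilon.$$

Summing over $t$ gives $\sigma_n\le H(U^n\mid\mathbf h)-H(U^{n-1}\mid\mathbf h)+T\Delta$. Summing over $n$ gives

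$$N\sigma_N\le H(U^N\mid\mathbf h)+NT\Delta\le T\tau\big(\ln\sqrt P+O_N(1)\big)+NT\Delta.$$

The last step holds because each entry of $U^N$ is an integer with mean absolute value at most $N(\sqrt P+1)$. By (16) and Fano's inequality, $\mathrm{DoF}_\tau(N)\le1/N+\epsilon/\tau$. Let $\epsilon\to0$. ∎

### C. From a Kakeya Counterexample to a Code

*Proof of the "only if" part of Theorem 2:* Suppose (15) fails for fixed $\epsilon,\zeta$ and arbitrarily large $q$. After reducing $b$ modulo $q$, we have $b(a)\in[0,q)^\tau$ and $\int|E_\theta|\,d\theta<3^\tau q^{-\epsilon}|A|$.

*The encoder.* Let $\mathcal X=\{0,\dots,q-1\}^\tau$. A translate of $A$ by a uniform integer vector in $[-q,2q)^\tau$ covers any given $x\in\mathcal X$ with probability $|A|/(3q)^\tau$. So some $M=O(q^\tau\ln q/|A|)$ translates cover $\mathcal X$. Write each $x$ as $a(x)+k(x)$, where $a(x)\in A$ and $k(x)$ is one of the $M$ shifts. Set $v(x)=b(a(x))$.

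*Compressible residuals.* Call $(x,h)$ *good* if $\theta=1/h$ satisfies

$$\theta\in\Theta_{a(x)},\qquad|\theta|\ge\zeta/8,\qquad|E_\theta|\le(4/\zeta)3^\tau q^{-\epsilon}|A|.$$

Each of the last two conditions removes measure at most $\zeta/4$. For every $x$, the good $h$ thus form a subset of $\{1\le|h|\le8/\zeta\}$ of measure at least $\zeta/2$. Their Gaussian probability is at least some $\eta=\eta(\zeta)>0$.

Define the residual $r=x+\lfloor hv(x)\rfloor$. We have

$$x+hv(x)=k(x)+h\big(b(a(x))+\theta a(x)\big).$$

So, for good pairs, $r$ lies in a set $\mathcal F_h$ that depends only on $h$. For large $q$,

$$|\mathcal F_h|\le M\,|E_{1/h}|\,(8/\zeta+2)^\tau\le q^{\tau-\epsilon/2}.$$

*The protocol.* Take $P=q^2$ and $\mathbb G=\mathbb Z_q^{\tau B}$, so that device $n$ holds $x_1^n,\dots,x_B^n\in\mathcal X$. In round $t\le B$, every device sends $v(x_t^n)$. Each device then computes its residuals $r_t^n$ from its own delayed CSI. By Chernoff's bound, all devices have at least $\eta B/2$ good rounds, except with probability at most $Ne^{-\eta B/8}$.

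The devices next take turns. Each sends:

- the list of its good rounds;
- the index of $r_t^n$ in $\mathcal F_{h_t^n}$ for each good round;
- the vector $x_t^n$ for each other round;
- every $x_t^n$ modulo $K=\lceil\ln q\rceil$.

With $\eta'=\eta\epsilon/(4\tau)$, this takes at most $B\tau(1-\eta'+o(1))\ln q$ nats. For fixed $B$ and $q\to\infty$, uncoded amplitude modulation delivers it reliably in at most $B(1-\eta')+2$ rounds.

The server now knows every residual. The vector $\sum_nr_t^n-\mathbf y_t$ differs from $\sum_nx_t^n$ by at most $N+\|\mathbf z_t\|_\infty$ in each entry. This is below $K/2$ with probability tending to one, so the residues modulo $K$ identify the exact sum.

Letting $B$ grow slowly enough with $q$ gives

$$\mathrm{DoF}_\tau(N)\ge\frac1{1+N(1-\eta')}.$$

This exceeds $1/N$ whenever $N>1/\eta'$. ∎

## VII. Conclusions

We have bounded OTA aggregation for all protocols in which devices know only their own past channels and a rate-limited broadcast. On independent Gauss–Markov Rayleigh subchannels, the many-device rate in the regime of Corollary 1 is set by how well a device can predict its channel, up to a universal constant. At high power with fixed $N$, the downlink replaces the uplink at best symbol for symbol. For real block fading without a downlink, optimality of time division for all $N$ is equivalent to the discretized Kakeya conjecture.

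We have not determined the additive constant in Corollary 1, and for blocks of length $\tau\ge3$ our converse is conditional on $\mathsf K(\tau+1)$.
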